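# A short proof of Vavasis's approximation theorem for indefinite quadratic programming

Claude

*Autonomous unpublished manuscript*

Vavasis showed that a quadratic function with $t$ negative eigenvalues can be minimized over a polytope in $\mathbb R^n$, to within $\varepsilon$ times its range, in the time needed for $O(\lceil n(n+1)/\sqrt\varepsilon\,\rceil^t)$ convex quadratic programs. We prove this by induction on $t$, without ellipsoids or eigenvectors. The proof uses the same exact-arithmetic model. It needs only $\lceil\sqrt{6t/\varepsilon}\,\rceil^t$ convex quadratic programs, together with linear programs and Gaussian elimination.

For rational data, we also give a variant that runs on a Turing machine in time $(4\lceil t/\sqrt\varepsilon\,\rceil)^t$ times a fixed polynomial in the input length.

## 1. Indefinite quadratic programming

We study the problem

$$
\begin{aligned}
&\text{minimize} && f(x)=\tfrac12x^THx+h^Tx\\
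&\text{subject to} && Wx\ge b,
\end{aligned}\tag{1}
$$

where $H$ is symmetric of order $n$ and $W$ has $m$ rows. Throughout, the feasible set $P=\{x: Wx\ge b\}$ is nonempty and compact, and $t$ is the number of negative eigenvalues of $H$. Equivalently, $t$ is the largest dimension of a subspace on which $H$ is negative definite.

When $t=0$ the problem is convex and can be solved in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). It is already NP-hard when $t=1$ (Pardalos and Vavasis, 1991). One therefore looks for approximate solutions in the following sense.

**Definition 1.** The *range* of $f$ on $P$ is $\Delta=\max_Pf-\min_Pf$. A point $x\in P$ is an *$\varepsilon$-approximate solution* if $f(x)\le\min_Pf+\varepsilon\Delta$.

We count steps as Vavasis (1992) does. Arithmetic is exact, and $l$ is the time to solve a convex quadratic program of the same size as (1). As in his algorithm, this allows $n$ variables and $m+2t$ constraints. Linear programs are a special case, and $l$ includes the time to read the data.

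The last assertion of the next theorem is Theorem 2 of Vavasis (1992). His separate result on knapsack problems is not treated here.

**Theorem 2.** *Suppose that $P$ is nonempty and compact, $t\ge1$ and $0<\varepsilon\le1$. Put $N=\lceil\sqrt{6t/\varepsilon}\,\rceil$. An $\varepsilon$-approximate solution of (1) can be found with at most $N^t$ convex quadratic programs and $O(n+N^{t-1})$ linear programs, in $O((N+n)N^{t-1}l)$ steps altogether. In particular, the number of steps is*

$$O\big(\lceil n(n+1)/\sqrt\varepsilon\,\rceil^t\,l\big).$$

The difficulty is that the convex and concave parts of $f$ may nearly cancel on $P$. An error that is small compared with the concave part can then be large compared with $\Delta$. Vavasis deals with this by computing a weak Löwner–John pair of ellipsoids for $P$ and diagonalizing $H$ and the ellipsoids simultaneously. That change of basis is irrational in general. Del Pia gave Turing-machine algorithms, first for fixed rank (2023) and then, using rational Jacobi rotations, for fixed $t$ (2026). His algorithms also allow a fixed number of integer variables. Both rely on ellipsoidal rounding and a compatible diagonalization.

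Our proof replaces the rounding and the simultaneous diagonalization by one formula. We take any direction of negative curvature and correct it by a multiple of one chord of $P$ (Lemma 4). The corrected direction lets us remove a negative eigenvalue at a cost controlled by $\Delta$.

The other ingredients are known. Covering $P$ by cells with one convex program per cell, and bounding curvature by $\Delta$ through a second difference, both appear in Vavasis's proof. Our Lemma 3 is a bilinear form of his Lemma 3. Adding squares to obtain convex overestimates underlies the methods of Luo, Bai, Lim and Peng (2019) and Cen and Xia (2021). The rank-one update we use is Lagrange's completion of the square.

Section 2 contains the whole proof of Theorem 2. Section 3 is a supplement on bit complexity, and Section 4 lists open questions.

## 2. Proof of Theorem 2

We first restrict the problem to the affine hull of $P$, which cannot increase $t$. This routine step is described with the running time below. If $P$ is a single point, there is nothing more to do.

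**Assumption.** $P$ has nonempty interior.

A *chord* is a vector $p-q$ with $p,q\in P$. For $u\in\mathbb R^n$ define the *width*

$$
w(u)=\max_{x\in P}u^THx-\min_{x\in P}u^THx=\max\{u^THd: d\text{ is a chord}\}.
$$

Two linear programs give $w(u)$ and a chord that attains it. The function $w$ is a seminorm. By the assumption, $w(u)>0$ whenever $Hu\neq0$.

**Lemma 3.** *Every chord $d$ satisfies $w(d)\le8\Delta$.*

**Proof.** For $p,q,r,s\in P$, expanding $f$ gives

$$
\tfrac14(p-q)^TH(r-s)=f\Big(\frac{p+r}2\Big)+f\Big(\frac{q+s}2\Big)-f\Big(\frac{p+s}2\Big)-f\Big(\frac{q+r}2\Big).
$$

The four midpoints lie in $P$, so the right-hand side is at most $2\Delta$. □

**Lemma 4.** *Suppose $v^THv<0$. Let $d$ be a chord with $v^THd=w(v)$, and put*

$$u=w(d)\,v-w(v)\,d,\qquad \sigma=-u^THu.$$

*Then $\sigma>0$ and $w(u)^2\le32\Delta\sigma$.*

**Proof.** Write $\alpha=w(v)$ and $\beta=w(d)$. We have $\alpha>0$ because $Hv\ne0$. Then $v^THd=\alpha$ forces $Hd\ne0$, so $\beta>0$. Since $d$ is a chord, $d^THd\le\beta$. Therefore

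$$
\sigma=-\beta^2v^THv+2\alpha^2\beta-\alpha^2d^THd\ \ge\ \alpha^2\beta>0 .
$$

The triangle inequality gives $w(u)\le2\alpha\beta$. Hence $w(u)^2\le4\beta\sigma\le32\Delta\sigma$, by Lemma 3. □

**The algorithm.** The integer $N$ stays fixed. A call receives a polytope $P$ with nonempty interior, an integer $k\ge0$, and a quadratic function $f$ whose Hessian $H$ has at most $k$ negative eigenvalues. The function may have a constant term. The first call has $k=t$. Within a call, $w$ and $\Delta$ refer to that call's $f$ and $P$.

1. If $k=0$ or $H$ is positive semidefinite, return a minimizer of the convex function $f$ on $P$.

2. Otherwise find $v$ with $v^THv<0$ by symmetric Gaussian elimination, and compute $u$ and $\sigma$ as in Lemma 4.

3. Cut the interval $\{u^THx:x\in P\}$ into $N$ equal parts, with midpoints $y_1,\dots,y_N$. Define
$$
P_j=\Big\{x\in P: |u^THx-y_j|\le\frac{w(u)}{2N}\Big\},\qquad
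f_j(x)=f(x)+\frac{(u^THx-y_j)^2}{2\sigma}.
$$

4. Call the algorithm on each $(P_j,k-1,f_j)$, obtaining points $x_j$. Return the $x_j$ with the least value of $f$.

We check that the calls in step 4 are legitimate. The interval in step 3 has positive length and contains $y_j$ in its interior, so $P_j$ has nonempty interior. The Hessian of $f_j$ is

$$H'=H+\frac{Huu^TH}{\sigma},\qquad\text{and}\qquad H'u=0 .$$

Suppose $H'$ is negative definite on a subspace $S$. Then $u\notin S$. For nonzero $z\in S$ and real $a$,

$$(z+au)^TH(z+au)\le(z+au)^TH'(z+au)=z^TH'z<0 .$$

Since also $u^THu<0$, the matrix $H$ is negative definite on $S+\mathbb Ru$. Thus $\dim S\le k-1$, as required.

**The error.** Put $\eta=4/N^2$. We show by induction on $k$ that the returned point $x$ satisfies

$$f(x)\le\min_Pf+\big((1+\eta)^k-1\big)\Delta.\tag{2}$$

This is clear if the call ends in step 1. Otherwise Lemma 4 gives

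$$0\le f_j-f\le\frac{w(u)^2}{8N^2\sigma}\le\eta\Delta\qquad\text{on }P_j .$$

So the range of $f_j$ on $P_j$ is at most $(1+\eta)\Delta$. Choose $j$ such that $P_j$ contains a minimizer $x^*$ of $f$ on $P$. By the induction hypothesis,

$$
\begin{aligned}
f(x)\le f(x_j)\le f_j(x_j)&\le f_j(x^*)+\big((1+\eta)^{k-1}-1\big)(1+\eta)\Delta\\
&\le f(x^*)+\big((1+\eta)^k-1\big)\Delta .
\end{aligned}
$$

This is (2). Our choice of $N$ gives $t\eta\le2\varepsilon/3$, and hence

$$(1+\eta)^t\le e^{2\varepsilon/3}\le2^\varepsilon\le1+\varepsilon .$$

The first call therefore returns an $\varepsilon$-approximate solution.

**The running time.** The affine hull is found in the standard way, by building a list of $n$ independent vectors. Take a coordinate vector outside the span of the current list, and let $c$ be its component orthogonal to that span. Minimize and maximize $c^Tx$ on $P$. Append $c$ if the two values agree, and otherwise append the difference of the two optimal vertices. Each appended $c$ is orthogonal to all chords, so at the end the appended chords form a basis for the directions of the affine hull. Including the change of variables, this takes $2n$ linear programs and $O(n^3+mn^2)=O(nl)$ other operations.

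Each level of the recursion adds two constraints, so no program has more than $m+2t$. At most $N^t$ calls end in step 1, and each of them solves one convex program. At most $2N^{t-1}$ calls have $k\ge1$. Each of these uses at most six linear programs, for $w(v)$, $w(d)$ and $w(u)$, and $O(n^3)=O(nl)$ operations for elimination. Setting up a call and evaluating its answer costs $O(l)$. The total is $O((N+n)N^{t-1}l)$.

For $n\ge2$ we have $\sqrt{6t}\le\sqrt{6n}\le n(n+1)$, so both $N$ and $n$ are at most $\lceil n(n+1)/\sqrt\varepsilon\,\rceil$. For $n=1$ we have $t=1$, and the total is $O(l/\sqrt\varepsilon)$. The proof of Theorem 2 is complete. □

A small example shows what Lemma 4 accomplishes. Let $f=x_1x_2$ on $[0,1]\times[0,\delta]$, so that $\Delta=\delta$. The eigenvector $v=(1,-1)$ has $w(v)^2/|v^THv|>1/2$, however small $\delta$ is. The corrected vector $u=(1+3\delta,\,-3\delta-\delta^2)$ has $w(u)^2/|u^THu|\le8\delta/3$.

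## 3. Dependence of the running time on the bit length

Now let the data and $\varepsilon$ be rational. Linear and convex quadratic programs can then be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). Symmetric Gaussian elimination finds, in polynomial time, a nonsingular rational $B$ with $BHB^T$ diagonal (Del Pia, 2023). The affine hull computation is also polynomial, since the span of its list is always generated by coordinate vectors and differences of vertices.

The recursion of Section 2 has depth at most $t$ and uses only these operations and rational arithmetic. For fixed $t$, it therefore runs on a Turing machine in time polynomial in the input length and $1/\varepsilon$. This recovers the theorem of Del Pia (2026) in the case of a compact feasible set with no integer variables.

The numbers may lengthen at each level, so this argument lets the degree of the polynomial depend on $t$. We can avoid that by making the correction of Lemma 4 in $t$ directions at once.

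**Theorem 5.** *Under the hypotheses of Theorem 2, with rational data and rational $\varepsilon$, a Turing machine can find an $\varepsilon$-approximate solution in time $(4\lceil t/\sqrt\varepsilon\,\rceil)^tL^{O(1)}$. Here $L$ is the length of the input, including $\varepsilon$, and the exponent of $L$ is an absolute constant.*

The first factor is again $O(\lceil n(n+1)/\sqrt\varepsilon\,\rceil^t)$. Indeed, $8t\le n(n+1)$ when $n\ge7$, and smaller $n$ affect only the constant. In the proof, the greedy choice of chords follows the volume approximation of Betke and Henk (1993), and the back substitution is the rounding of Babai (1986).

**Proof.** We may assume that $P$ has nonempty interior, and that $t\ge1$ after this reduction. By elimination, find a $t$-dimensional subspace $S$ on which $H$ is negative definite. For $i=1,\dots,t$, choose a nonzero $v_i\in S$ with $v_i^THd_j=0$ for all $j<i$. Scale it so that $w(v_i)=1$, and let $d_i$ be a difference of two vertices of $P$ with $v_i^THd_i=1$.

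Let $V$ and $D$ have columns $v_i$ and $d_i$. The matrix $R=V^THD$ is upper triangular with unit diagonal, and $|R_{ij}|\le1$. Put

$$\lambda=\sum_{j=1}^tw(d_j),\qquad U=\lambda VR^{-T}-D,\qquad A=U^TH .$$

Since $Hd_j\ne0$, Lemma 3 gives $0<\lambda\le8t\Delta$. The absolute row sums of $D^THD$ are at most $\lambda$, so $D^THD\preceq\lambda I$. As $V^THV\preceq0$, it follows that

$$G:=-U^THU=-\lambda^2R^{-1}V^THVR^{-T}+2\lambda I-D^THD\succeq\lambda I .$$

Any $x\in\mathbb R^n$ can thus be written as $Ua+z$ with $U^THz=0$. Here $z^THz\ge0$, since otherwise $H$ would be negative definite on a subspace of dimension $t+1$. Hence

$$x^THx+\|Ax\|^2/\lambda=z^THz-a^TGa+\|Ga\|^2/\lambda\ge0 .$$

So for every $y\in\mathbb R^t$, the function $f_y(x)=f(x)+\|Ax-y\|^2/(2\lambda)$ is convex, and $f_y\ge f$.

Since $RA=(\lambda V^T-RD^T)H$, the values of $(RAx)_i$ on $P$ form an interval $J_i$ of length at most $\lambda w(v_i)+\sum_jw(d_j)=2\lambda$. Put $M=\lceil t/\sqrt\varepsilon\,\rceil$ and $\delta=\lambda/M$. Let $Y$ be the set of $y$ for which each $(Ry)_i$ is an integer multiple of $\delta$ within distance $t\delta/2$ of $J_i$. Then

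$$|Y|\le(2M+t+1)^t\le(4M)^t.$$

The algorithm minimizes $f_y$ on $P$ for each $y\in Y$, and returns the minimizer with the least value of $f$.

Let $x^*$ minimize $f$ on $P$. Because $R$ is unit upper triangular, we can choose $y_t,\dots,y_1$ in turn so that $(Ry)_i\in\delta\mathbb Z$ and $|y_i-(Ax^*)_i|\le\delta/2$. Then $|(Ry-RAx^*)_i|\le t\delta/2$, so $y\in Y$. The returned point $x$ satisfies

$$f(x)\le f_y(x^*)\le f(x^*)+\frac{t\delta^2}{8\lambda}\le f(x^*)+\frac{t^2\Delta}{M^2}\le f(x^*)+\varepsilon\Delta .$$

Finally, every $d_i$ is a difference of vertices of the same polytope $P$, so it has bit length $L^{O(1)}$. Each $v_i$ comes from $S$, $H$ and the earlier $d_j$ by one linear system and one scaling. Everything else is obtained from $V$ and $D$ by a fixed number of rounds of matrix operations and of linear or convex programs over $P$. The work is therefore $L^{O(1)}$ for the preparation and for each $y\in Y$. □

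## 4. Open questions

The count of convex programs in Theorem 2 contains a factor $t^{t/2}$, because the error allowance is shared among $t$ levels. We do not know whether $(C/\sqrt\varepsilon)^t$ programs suffice for an absolute constant $C$.

It would also be useful to have an equally short proof of Del Pia's mixed-integer theorem. Lemma 3 needs midpoints of feasible points to be feasible, so our argument does not apply there as it stands.
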